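\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CM}{\mathcal{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title[Rational solutions of the Calogero-Painlev\'e system]{On rational solutions of the second Calogero-Painlev\'e system and the divergence of its power expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Its and Prokhorov described a solution of the second Calogero-Painlev\'e system, related to the $\beta=6$ Tracy-Widom distribution, by expansions in powers of $|t|^{-3/4}$. An expansion of this kind converges only if it represents a rational solution. We study the rational solutions for $n$ particles, parameter $\theta$ and coupling $g^2=-\hbar^2\neq0$, in Wilson's completed phase space, where collisions are allowed. For each $n$ we prove that, unless $\hbar$ lies in finitely many rational classes modulo $\ZZ$, a rational solution exists if and only if $\theta$ is an integer and $n$ is a triangular number, and that it is then unique. For three particles we treat every $\hbar\ne0$: a rational solution exists if and only if $\theta\in\ZZ$ or $\hbar\in\pm\frac16+\ZZ$. In particular, all $22$ power expansions of the $\beta=6$ system diverge. For non-rational expansions whose particles are separated at the order $t^{-1/4}$ we give a factorial lower bound on the growth of the coefficients.
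\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Main Results}

\subsection{Calogero-Painlev\'e system}
Takasaki's $n$-particle extension \cite{Ta} of the second Painlev\'e equation is
\begin{equation}\label{CP}
x_k''=2x_k^3+tx_k+\theta-2\hbar^2\sum_{j\neq k}\frac1{(x_k-x_j)^3},\qquad k=1,\dots,n.
\end{equation}
We write the coupling constant as $g^2=-\hbar^2$, and we allow $\theta$ and $\hbar\neq0$ to be complex. Bertola, Cafasso and Rubtsov \cite{BCR} found an isomonodromic form of \eqref{CP}. Rumanov \cite{Ru} related the values $\hbar=\frac1n$, $\theta=\frac1n-\frac12$ to the Tracy-Widom distribution with $\beta=2n$.

\subsection{Power expansions}
For $\beta=6$, Its and Prokhorov \cite{IP} constructed a solution with
\begin{equation}\label{IPas}
\begin{aligned}
x_1&=\frac1{6t}+\dots,& x_{2,3}&=\pm\frac{\ii}{\sqrt2\,t^{1/4}}+\frac1{6t}+\dots,&& t\to+\infty,\\
x_1&=-\sqrt{\frac{|t|}2}+\frac{13}{36t}+\dots,& x_{2,3}&=-\sqrt{\frac{|t|}2}\pm\frac{\ii}{2^{3/4}|t|^{1/4}}+\frac4{9t}+\dots,&& t\to-\infty.
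\end{aligned}
\end{equation}
In Sections 4--6 of \cite{IP} all further terms are determined by a recurrence relation, no claim of convergence is made, and several other series solving the same system are pointed out. Recently Wang and Xu \cite{WX} obtained such expansions for all $n\ge3$ and identified the corresponding solution with the Tracy-Widom law.

The strongest possible improvement of a formula like \eqref{IPas} would be an exact one, with a convergent series. We ask for which parameters, and for which of the possible series, this happens. For $n=1$ the answer is classical. The only algebraic solutions of Painlev\'e II are the rational solutions of Yablonskii and Vorob'ev, one for each $\theta\in\ZZ$ (see \cite{Mu}). For $n\geq2$, special solutions have been built from scalar ones in \cite[Section 4.2]{BCR}, and symmetric configurations have been reduced to smaller systems in \cite{BGS}. We know of no classification of the rational solutions for any $n\ge2$.

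\subsection{The setting of the problem}
Let $\CM_n(\hbar)$ be Wilson's space \cite{Wi} of quadruples $(q,p,v,w)$ modulo $GL_n$, where $q,p$ are $n\times n$ matrices, $v$ is a column, $w$ is a row, and
$$
[q,p]=\hbar(I-vw).
$$
The matrix equations
\begin{equation}\label{MP}
q'=p,\qquad p'=2q^3+tq+\theta
\end{equation}
define a flow on $\CM_n(\hbar)$ with the Hamiltonian $H=\Tr\bigl(\frac12p^2-\frac12q^4-\frac t2q^2-\theta q\bigr)$. The eigenvalues of $q$ are the \emph{particles}. Where they are distinct, the flow is equivalent to \eqref{CP}.

By a \emph{trace} we mean the trace of a word in $q$ and $p$. A solution is \emph{rational} if all traces are rational functions of $t$. It is \emph{formal} if they are formal Puiseux series in $1/t$. When the particles are distinct, rationality means that their symmetric functions are rational.

\subsection{Main results}

\begin{theorem}\label{main}
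Let $n\geq1$.
\begin{enumerate}
\item If $n=m(m+1)/2$ and $\theta\in\ZZ$, then for every $\hbar\neq0$ there is a rational solution, which we call standard. For $\theta=0$ all its particles stay at the origin. For each $\theta\neq0$ and all but finitely many $\hbar$ they are pairwise distinct algebraic functions, and so they solve \eqref{CP}.
\item There is an integer $N\geq1$, depending only on $n$, such that if $N\hbar\notin\ZZ$, then for every $\theta\in\CC$ all rational solutions are standard.
\end{enumerate}
Thus for $N\hbar\notin\ZZ$, and in particular for every real $g\neq0$, a rational solution exists if and only if $\theta\in\ZZ$ and $n$ is triangular, and it is unique.
\end{theorem}

For example, for $n=3$ and $\theta=1$ the particles of the standard solution are the roots of
\begin{equation}\label{ex1}
(tx+1)^3=4\hbar^2(2x^3+1).
\end{equation}
Some restriction on $\hbar$ is necessary in part (2). The pair $x_{1,2}=\pm\sqrt{-t/2}$ solves \eqref{CP} for $\theta=0$, $\hbar=\frac12$. For $\hbar=\frac16$ and every $\theta$, the three roots of
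\begin{equation}\label{ex2}
2x^3+tx+\theta=0
\end{equation}
solve it as well. For three particles, the case considered in \cite{IP}, we decide existence for all parameters.

\begin{theorem}\label{three}
For $n=3$ and $\hbar\neq0$, a rational solution exists if and only if $\theta\in\ZZ$ or $\hbar\in\pm\frac16+\ZZ$.
\end{theorem}

We will see in Proposition \ref{formal} that the formal solutions are labelled by their \emph{types}. These are the triples of partitions $T=(\lambda,\mu,\nu)$ of total size $n$, which describe the clusters of particles near $0$ and near $\pm\sqrt{-t/2}$. Call a formal solution \emph{simple} if no difference of two particles is $o(t^{-1/4})$. In this case $x_k=\sum_{j\geq0}c_{k,j}t^{1/2-3j/4}$. Let $h(\lambda)$ be the largest hook length of $\lambda$, with $h(\emptyset)=0$, and put
$$
h_T=\max\{h(\lambda),\sqrt2\,h(\mu),\sqrt2\,h(\nu)\}.
$$

\begin{theorem}\label{growth}
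A formal solution converges for large $|t|$ if and only if it is rational. If it is simple, of type $T$, and not rational, then
\begin{equation}\label{lower}
\limsup_{j\to\infty}\left(\frac{\max_k|c_{k,j}|}{\Gamma(j/2)}\right)^{2/j}\geq\frac3{2h_T}.
\end{equation}
\end{theorem}

There are $22$ types for $n=3$, and each line of \eqref{IPas} is a single cluster with largest hook length $3$. Theorems \ref{three} and \ref{growth} therefore give the following.

\begin{corollary}
All $22$ formal solutions of the $\beta=6$ system diverge. For the two expansions \eqref{IPas}, the upper limit in \eqref{lower} is at least $\frac12$ and $\frac1{2\sqrt2}$, respectively.
\end{corollary}

\begin{remark}
Theorem \ref{growth} uses the Painlev\'e property of \eqref{MP}, namely that all solutions are meromorphic in $\CC$ \cite[Section 1]{BCR}. The same property shows that algebraic solutions are rational. The proofs of Theorems \ref{main} and \ref{three} need it only for $n=1$.
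\end{remark}

The principal step is part (2) of Theorem \ref{main}. The number of poles of a rational solution is a quadratic polynomial in $(\theta,\hbar)$ determined by the type. We shift $\theta$ and $\hbar$ by integers, and the integrality of this polynomial forces it to be constant along a line. The solution then stays rational along the whole line, down to $\hbar=0$, where the problem becomes scalar.

Residues and B\"acklund transformations are the classical tools for $n=1$ \cite{Mu}. The triangular numbers have the same origin as in the work of Airault, McKean and Moser \cite{AMM}. Clusters labelled by partitions, and the splitting of a triangular cluster by a cubic potential, occur in a stationary problem studied by Conti and Masoero \cite{CM}.

The following questions are not settled here:
\begin{itemize}
\item to find the least possible $N$, and all rational solutions with $N\hbar\in\ZZ$;
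\item to find the exact value of the upper limit in \eqref{lower}.
\end{itemize}

\subsection{Plan of the paper}
In Section \ref{S2} we count the poles of a rational solution. Section \ref{S3} describes the formal solutions and their limit as $\hbar\to0$. The shifts of the parameters are constructed in Section \ref{S4}. Theorems \ref{main} and \ref{three} are proved in Sections \ref{S5} and \ref{S6}, and Theorem \ref{growth} in Appendix \ref{SA}.

\section{Phase space and poles}\label{S2}

\subsection{Calogero-Moser space}
The group $SL_2$ acts on $\CM_n(\hbar)$ by linear substitutions in $(q,p)$. We use three known facts.
\begin{itemize}
\item[(W1)] $\CM_n(\hbar)$ is a smooth irreducible affine variety of dimension $2n$, and the quadruples form a principal $GL_n$-bundle over it. Finitely many traces generate its ring of functions. The points with distinct particles are dense \cite{Wi}.
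\item[(W2)] A point of $\CM_n(1)$ is determined by the polynomial $\tau(t_1,t_2,\dots)=\det\bigl(q+\sum_kkt_kp^{k-1}\bigr)$. The diagonal torus of $SL_2$ has one fixed point $z_\lambda$ for each partition $\lambda$ of $n$. At this point $\tau$ is a multiple of the Schur polynomial $s_\lambda$ \cite{Wi}.
\item[(W3)] The eigenvalues of the generator $\diag(1,-1)$ on the tangent space at $z_\lambda$ are plus and minus the hook lengths of $\lambda$. The characteristic polynomial of $q+p$ at $z_\lambda$ is a rescaled Wronskian of Hermite polynomials, and it determines $\lambda$ \cite[Theorems 3 and 9, Remark 1]{FV}.
\end{itemize}

\begin{lemma}\label{stair}
$\CM_n(1)$ has an $SL_2$-fixed point if and only if $n=m(m+1)/2$. This point is $z_\delta$, where $\delta=(m,m-1,\dots,1)$. It is also fixed by the maps $p\mapsto p+cq^3$.
\end{lemma}

\begin{proof}
The map $q\mapsto q+kcp^{k-1}$ shifts $t_k$ by $c$. By (W2) and the Murnaghan-Nakayama rule, these maps fix $z_\lambda$ for all $c$ exactly when $\lambda$ has no hook of length $k$. Only the staircases $\delta$ have no hook of length $2$, which proves necessity. Conversely, $z_\delta$ is fixed by a Borel subgroup. Its orbit is then an image of $\mathbb P^1$ in an affine variety, hence a point. Finally, $\delta$ has no hook of length $4$, and an element of $SL_2$ exchanges the roles of $q$ and $p$.
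\end{proof}

\subsection{Leading terms}
Consider Puiseux series in a variable $s$ over an algebraically closed field $\Bbbk\supset\CC$. We call a series \emph{bounded} if it contains no negative powers.

\begin{lemma}\label{lead}
Take a point of $\CM_n(\hbar)$ over this field of series, with $\hbar$ bounded. Let $a,b$ be rational numbers with $a+b>0$, and suppose that all traces of $(s^aq,s^bp)$ are bounded. Then there are $n$ points $(x_i,y_i)\in\Bbbk^2$ such that the trace of each word with $j$ letters $s^aq$ and $l$ letters $s^bp$ equals $\sum_ix_i^jy_i^l$ at $s=0$.
\end{lemma}

\begin{proof}
The triples $(q,p,\eta)$ with $\operatorname{rank}([q,p]-\eta I)\leq1$ form a closed $GL_n$-invariant set, so their image in the affine quotient is closed. Hence the values at $s=0$ are the traces of such a triple with $\eta=0$. Two matrices whose commutator has rank at most one are simultaneously triangularizable \cite{Gu}.
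\end{proof}

We call these points the \emph{limit configuration}. Note that if a polynomial vector field $\mathcal V$ on the plane satisfies $\sum_i(\mathcal VF)(x_i,y_i)=0$ for all polynomials $F$, then it vanishes at each $(x_i,y_i)$.

Give $q$ weight $1$ and $p$ weight $2$. The \emph{size} of a point is the infimum $\rho$ of the numbers for which all traces of $(s^\rho q,s^{2\rho}p)$ are bounded. If $\rho>0$, then by (W1) it is rational and attained, and the limit configuration is not concentrated at the origin.

\begin{lemma}\label{size}
Consider a solution of \eqref{MP} whose traces are Puiseux series in $s$.
\begin{enumerate}
\item If $s=1/t$, then $\rho\leq\frac12$. The limit configuration of $(t^{-1/2}q,t^{-1}p)$ satisfies $y_i=0$, $2x_i^3+x_i=0$.
\item If $s=t-t_0$, then $\rho\leq0$ or $\rho=1$. In the second case $y_i=-x_i\in\{0,\pm1\}$.
\item If $s$ is a parameter independent of $t$, the coefficients are meromorphic functions of $t$, and $\hbar=\hbar(s)$ is bounded, then $\rho\leq0$.
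\end{enumerate}
\end{lemma}

\begin{proof}
A trace $J$ of weight $k$ satisfies
\begin{equation}\label{dJ}
J'=J_1+tJ_2+\theta J_3,
\end{equation}
where $J_1,J_2,J_3$ have weights $k+1,k-1,k-2$, and $J_1$ is the derivative of $J$ along $q'=p$, $p'=2q^3$. Suppose that $\rho$ exceeds $\frac12$, $1$ or $0$ in the three cases, respectively. Multiply \eqref{dJ} by $s^{\rho(k+1)}$ and put $s=0$. Only $J_1$ survives, so $y\partial_x+2x^3\partial_y$ vanishes on the limit configuration. The configuration is then concentrated at the origin, a contradiction.

The same computation with the exponent $\frac12$ in case (1) gives the field $y\partial_x+(2x^3+x)\partial_y$. With the exponent $1$ in case (2) it gives $(y+x)\partial_x+2(x^3+y)\partial_y$. Finally, if $0<\rho<1$ in case (2), we multiply \eqref{dJ} by $s^{\rho k+1}$. Only the left side survives, so the limit of every $s^{\rho k}J$ vanishes, again a contradiction.
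\end{proof}

\subsection{The number of poles}
Let $t_0$ be a pole of some trace of a rational solution. Put $m(t_0)=\sum_i x_i^2\in\{1,\dots,n\}$, with $x_i$ from Lemma \ref{size}(2), and define the \emph{degree} of the solution as $d=\sum m(t_0)$. Since $\Tr q^2=-2H'$ has no residues,
\begin{equation}\label{trq2}
\Tr q^2=\text{polynomial}+\sum_{t_0}\frac{m(t_0)}{(t-t_0)^2}.
\end{equation}
Together with Lemma \ref{size} this proves the following.

\begin{proposition}\label{poles}
For a rational solution, the coefficient of $t^{-2}$ in the expansion of $\Tr q^2$ at infinity is the nonnegative integer $d$. The coefficient of $t^{-1}$ in $\Tr q$ is an integer of modulus at most $d$. A trace of weight $k$ is a rational function of degree at most $k(d+1)$.
\end{proposition}

\section{Expansions as \texorpdfstring{$t\to\infty$}{t tends to infinity}}\label{S3}

\subsection{Preliminary transformations}
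Take a formal solution. By Lemma \ref{size}(1), its particles form three groups, of sizes $n_0,n_+,n_-$, with leading terms $a_it^{1/2}$, where $a_0=0$ and $a_\pm=\pm\ii/\sqrt2$. Write $q=\diag(q_0,q_+,q_-)$ accordingly. The diagonal blocks $(q_i,p_i)$ are points of $\CM_{n_i}(\hbar)$, and the other blocks of $p$ are determined by $q_ip_{ij}-p_{ij}q_j=-\hbar v_iw_j$. This identifies $\CM_n(\hbar)$ locally with a product, on which
$$
H=\sum_iH(q_i,p_i)-\hbar^2\sum_{i<j}\Tr\,(q_i\otimes I-I\otimes q_j)^{-2}.
$$
The flow is the Hamiltonian flow of this function. This is clear for distinct particles and follows in general by density.

Put $s=t^{-3/4}$. Let $u_i=t^{1/2}\hat u_i$, with $\hat u_i=a_i+O(s^2)$, be the formal solutions of the scalar equation $u''=2u^3+tu+\theta$. Their coefficients are polynomials in $\theta$. Substitute
\begin{equation}\label{subs}
q_i=u_i+\sqrt\hbar\,t^{-1/4}Q_i,\qquad p_i=u_i'+\sqrt\hbar\,t^{1/4}P_i,\qquad (Q_i,P_i)\in\CM_{n_i}(1).
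\end{equation}
With a dot denoting $t^{-1/2}\frac d{dt}=-\frac34s^3\frac d{ds}$, we obtain
\begin{equation}\label{scaled}
\begin{aligned}
\dot Q_i&=P_i+\tfrac14s^2Q_i,\\
\dot P_i&=(6\hat u_i^2+1)Q_i+6\sqrt\hbar\,s\hat u_iQ_i^2+2\hbar s^2Q_i^3-\tfrac14s^2P_i+\hbar s^2\nabla_{Q_i}W,
\end{aligned}
\end{equation}
where $W=\sum_{i<j}\Tr\bigl(\hat u_i-\hat u_j+\sqrt\hbar\,s(Q_i\otimes I-I\otimes Q_j)\bigr)^{-2}$. The right side is a power series in $s$ whose coefficients are polynomials in $\theta$ and $\sqrt\hbar$. In particular, it makes sense at $\hbar=0$.

\subsection{Recurrence relation}
At $s=0$, the field \eqref{scaled} acts on $\CM_{n_i}(1)$ as an element of $\mathfrak{sl}_2$ with eigenvalues $\pm\omega_i$, where $\omega_0=1$ and $\omega_\pm=\ii\sqrt2$. By (W2), its zeros on the product are labelled by triples of partitions of $n_0,n_+,n_-$. We call them \emph{equilibria}. By (W3), the linearization $L$ at an equilibrium is invertible and has spectral radius $h_T$.

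\begin{proposition}\label{formal}
Each formal solution tends to an equilibrium in the variables \eqref{subs}, and each type $T$ arises from exactly one formal solution. This solution is a power series in $s$ with coefficients polynomial in $\theta$ and $\sqrt\hbar$. The coefficient of $t^{-2}$ in its $\Tr q^2$ is
\begin{equation}\label{dT}
d_T(\theta,\hbar)=K_T(\theta,\hbar)+\mathrm{const},
\end{equation}
where $K_T$ is a quadratic form.
\end{proposition}

\begin{proof}
The projectors onto the blocks are polynomials in $t^{-1/2}q$ with bounded coefficients. By Lemma \ref{size}(1), the traces of all nonempty words in $(sQ_i,sP_i)$ therefore vanish at $s=0$. Suppose that some trace of some $(Q_i,P_i)$ is unbounded. Let $\rho$ be the least number for which the traces of all $(s^\rho Q_i,s^\rho P_i)$ are bounded, so that $0<\rho<1$. We argue as in Lemma \ref{size}. In the equations for the traces, the derivative and all terms of \eqref{scaled} containing $s$ disappear in the limit. Hence the $i$th limit configuration consists of zeros of $y\partial_x+\omega_i^2x\partial_y$, which contradicts the choice of $\rho$.

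Thus the solution is bounded, and its value $\xi_0$ at $s=0$ is an equilibrium. In local coordinates, the substitution of $\sum\xi_js^j$ expresses $L\xi_j$ as a polynomial in $\xi_1,\dots,\xi_{j-1},\theta,\sqrt\hbar$. This gives a solution of the required form. The leading coefficient of the difference of two Puiseux solutions with the same $\xi_0$ lies in $\ker L=0$, which gives uniqueness.

To prove \eqref{dT}, replace $\frac d{dt}$ by $\varepsilon\frac d{dt}$ throughout. The coefficients become polynomials in $\theta,\sqrt\hbar,\varepsilon$. The problem is homogeneous when $q,p,t,\theta,\hbar,\varepsilon$ have weights $1,2,2,3,3,3$, so $d_T$ is a quadratic form in $\theta,\hbar,\varepsilon$. The involution $(Q_i,P_i)\mapsto(Q_i^{\top},-P_i^{\top})$ changes the sign of $\varepsilon$. It preserves the spectrum of $Q_i$, so it fixes every equilibrium by (W3). Hence $d_T$ is even in $\varepsilon$.
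\end{proof}

If $n_\pm=0$, then the particles are $O(t^{-1/4})$, and the trace of \eqref{MP} gives
\begin{equation}\label{trq}
\Tr q=-n\theta\,t^{-1}+o(t^{-1}).
\end{equation}

\subsection{The limit \texorpdfstring{$\hbar\to0$}{of zero coupling}}
A series $J$ is a rational function of degree at most $k$ exactly when $BJ=A$ for a nonzero pair of polynomials of degree at most $k$. This is a linear system in $2k+2$ unknowns, so the condition is the vanishing of a family of polynomials in the coefficients of $J$. Propositions \ref{poles} and \ref{formal} now yield the next lemma.

\begin{lemma}\label{closed}
Suppose that the solution of type $T$ is rational, of one and the same degree, at infinitely many points of a line in the $(\theta,\hbar)$-plane. Then its traces are rational at every point of the line.
\end{lemma}

\begin{proposition}\label{line}
If the line in Lemma \ref{closed} is $\theta=\theta_*+r\hbar$, then $r=0$, $\theta_*\in\ZZ$ and $T=(\delta,\emptyset,\emptyset)$.
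\end{proposition}

\begin{proof}
At $\hbar=0$ we have $\Tr q^k=\sum_in_iu_i^k$. Hence each $u_i$ with $n_i>0$ is an algebraic solution of Painlev\'e II. By the scalar theorem it is rational and $\theta_*\in\ZZ$. The series $u_\pm$ begin with $t^{1/2}$, so $n_\pm=0$. By \eqref{trq} and Proposition \ref{poles}, $n\theta$ takes only finitely many values at the given points of the line. Thus $r=0$, and $u_0$ is a rational function independent of $\hbar$.

Each trace of
$$
(X,Y)=\hbar^{-1/2}(q-u_0,\,p-u_0')=(t^{-1/4}Q_0,\,t^{1/4}P_0)
$$
is then rational, with degree bounded independently of $\hbar$. So it is rational at $\hbar=0$ too. There the equations are $X'=Y$, $Y'=(6u_0^2+t)X$. Consequently $(X,Y)=\Phi(t)z$, where $z\in\CM_n(1)$ and $\Phi(t)\in SL_2$ is a fundamental matrix of
\begin{equation}\label{var}
y''=(6u_0^2+t)y.
\end{equation}
An element $\sigma$ of the differential Galois group $G\subset SL_2$ fixes rational functions. Hence $\Phi\sigma z=\Phi z$, and $G$ fixes $z$.

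We claim that $G=SL_2$; compare \cite{Mo}. The potential grows like $t$, so the associated Riccati equation has no rational solution, and $G$ is irreducible. At each finite singular point the exponents are $3$ and $-2$. The local monodromy is therefore unipotent and lies in the identity component $G^0$. The finite extension of $\CC(t)$ corresponding to $G^0$ is then unramified over $\CC$, hence trivial. A connected irreducible subgroup of $SL_2$ is the whole group.

By Lemma \ref{stair}, $z=z_\delta$. So $(Q_0,P_0)=z_\delta$ at $\hbar=0$, and this is the equilibrium of $T$.
\end{proof}

\section{Lax pair and shifts of the parameters}\label{S4}

The reflection $(q,p)\mapsto(-q,-p)$ changes the sign of $\theta$, and transposition changes the sign of $\hbar$. Put $f=p+q^2+\frac t2$ and $\alpha=\theta+\frac12$. Then \eqref{MP} becomes
\begin{equation}\label{qf}
q'=f-q^2-\tfrac t2,\qquad f'=qf+fq+\alpha.
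\end{equation}

\subsection{Shift of \texorpdfstring{$\theta$}{theta}}
If $\det f\not\equiv0$, the B\"acklund transformation (see \cite[Section 2.1]{BGS})
\begin{equation}\label{back}
\tilde q=-q-\alpha f^{-1},\qquad\tilde p=\tilde q^2+\tfrac t2-f
\end{equation}
gives a solution with parameters $(\theta+1,\hbar)$. It preserves $[q,p]$ and rationality, and $(q,p)$ can be recovered from $(\tilde q,\tilde p)$.

\begin{lemma}\label{block}
Suppose that $\det f\equiv0$, and let $m$ be the generic multiplicity of the eigenvalue $0$. Then $m\alpha=j\hbar$ for an integer $j$ with $|j|\leq2n^2$. If $m\leq2$, then $\alpha\in\{0,\pm\hbar\}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projector of $f$ for the eigenvalue $0$. Denote the compressions to its range by $f_\circ,q_\circ,v_\circ,w_\circ$, so that $[q_\circ,f_\circ]=\hbar(I-v_\circ w_\circ)$. Differentiating $\Tr\Pi f=0$ gives $\Tr\Pi f'=0$, that is, $2\Tr f_\circ q_\circ+m\alpha=0$.

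Decompose the range into Jordan blocks of $f_\circ$. Choose the generator $e_i$ of each block so that the component of $v_\circ$ in it is $f_\circ^{k_i}e_i$. If that component is zero, put $k_i=0$. Define $Z$ by $Zf_\circ^le_i=(l-k_i)f_\circ^le_i$. Then $[Z,f_\circ]=f_\circ$ and $Zv_\circ=0$, so
$$
\Tr f_\circ q_\circ=\Tr Z[f_\circ,q_\circ]=-\hbar\Tr Z.
$$
Thus $j=2\Tr Z$. For $m=1$ this is zero. For $m=2$ the commutation relation forces $f_\circ\neq0$, and $\Tr Z=\pm1$.
\end{proof}

Conjugating \eqref{back} by the reflection gives the shift $\theta\mapsto\theta-1$. It can fail only on the lines $m(\theta-\frac12)=j\hbar$, with the same bounds on $m$ and $j$.

\subsection{Lax pair}
Equations \eqref{qf} are the compatibility conditions for $\Psi_z=U\Psi$, $\Psi_t=V\Psi$, where
\begin{equation}\label{lax}
U=\begin{pmatrix}z^2+\frac t2-f&2(z+q)\\ f(z-q)-\alpha&f-z^2-\frac t2\end{pmatrix},\qquad
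V=\begin{pmatrix}\frac z2&I\\ \frac f2&q-\frac z2\end{pmatrix}.
\end{equation}
This is a matrix form of the Jimbo-Miwa pair \cite{JM,Ka}. Let $\varphi=\frac{z^3}3+\frac{tz}2$ and $\sigma_3=\diag(I,-I)$. If $n\hbar\notin\ZZ$, or if $[q,p]=0$, the $z$-equation has a unique formal solution
\begin{equation}\label{Y}
Y(z)z^\Lambda\ee^{\varphi\sigma_3},\qquad Y=I+\frac{Y_1}z+\dots,\qquad\Lambda=\diag([q,p]-\alpha,\ \alpha I).
\end{equation}
Here $(Y_1)_{12}=-I$ and $(Y_1)_{21}=f/2$. Along a matrix solution of \eqref{qf}, the product of \eqref{Y} and $\diag(I,\gamma)$, where $\gamma'=q\gamma$, solves both equations.

A \emph{link} from $U$ to $\tilde U$ is a polynomial matrix $R(z)$ with $R_z=\tilde UR-RU$. Since $\Tr U=\Tr\tilde U=0$, its determinant is constant.

\begin{lemma}\label{link}
Fix $t$, and let $n\hbar\notin\ZZ$.
\begin{enumerate}
\item Two points of $\CM_n(\hbar)$ whose matrices $U$, with the same $\alpha$, are joined by an invertible link coincide.
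\item If there is a link $R\neq0$ from $U$ with $\deg R\leq1$ and $\det R=0$, then
\begin{equation}\label{wall}
A\alpha+B\hbar=m
\end{equation}
for some integers with $|A|,|B|\leq n$, $(A,B)\neq(0,0)$ and $0\leq m\leq2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\tilde Y^{-1}RY=z^{\tilde\Lambda}Cz^{-\Lambda}$ with $C$ constant and block diagonal. Exponents in the same block differ by $0$ or $\pm n\hbar$, and the left side contains only integer powers. So both sides equal $C$, and the polynomial $R$ equals $C$. The upper right entry of $U$ shows that the two blocks of $C$ are equal, and hence the pairs $(q,f)$ are conjugate.

(2) The kernel of $R$ is an invariant subspace of some dimension $r$, with $0<r<2n$. Its Pl\"ucker vector $\pi(z)$, taken polynomial and without zeros, is proportional to a vector of minors of $R$. So it has degree $m\leq2n$. By invariance, $\pi\ee^{\psi}$ solves the $r$th exterior power of the system for some polynomial $\psi$. Comparison with \eqref{Y} shows that $m$ is a sum of $r$ eigenvalues of $\Lambda$:
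$$
m=r_1(\hbar-\alpha)-\epsilon n\hbar+r_2\alpha,\qquad r_1+r_2=r,\quad\epsilon\in\{0,1\}.
$$
The numbers $A=r_2-r_1$ and $B=r_1-\epsilon n$ both vanish only if $r=0$ or $r=2n$.
\end{proof}

\subsection{Shift of the coupling constant}
Schlesinger transformations that switch on the coupling were used in \cite[Section 4.2]{BCR}. We need one that starts from a nonzero coupling and is defined on every rational solution, however special.

\begin{proposition}\label{shift}
Suppose that $n\hbar\notin\ZZ$ and that no relation \eqref{wall} holds. Then the rational solutions at $(\theta,\hbar)$ inject into those at $(\theta+1,\hbar+1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the transformation.} Write the two components of $Y\binom v0$ as $a=\sum_{k\geq0}a_kz^{-k}$ and $b=\sum_{k\geq1}b_kz^{-k}$. Suppose first that
$$
\Delta=\det(a_0,\dots,a_{n-1})\det(b_1,\dots,b_n)\neq0.
$$
Put $\Pi=I-\frac1nvw$, and define the matrices $E_1,E_2,R$ by
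$$
E_1b_k=\delta_{kn}v-\Pi a_k,\quad E_2b_k=\tfrac12fa_k-b_{k+1}\quad(1\leq k\leq n),\qquad
R=\begin{pmatrix}\Pi&E_1\\-\frac f2&z+E_2\end{pmatrix}.
$$
Since $a_0=v$, the matrix $E_1$ is invertible. Let $D=\diag(-vw,I)$. Checking separately on $v$, on $\ker w$ and on the second block, we find that $RYz^{-D}=I+O(1/z)$, and that its upper right block begins with $E_1/z$. As $\Tr D=0$, we get $\det R=1$.

Apply the gauge transformation $\diag(I,-E_1)R$ to \eqref{lax}. The new pair is polynomial. It has a formal solution \eqref{Y} with exponent $\Lambda+D$ and $(Y_1)_{12}=-I$. This forces the form \eqref{lax} with new matrices $\tilde q,\tilde f$, except for the constant terms $S$ of $\tilde U_{21}$ and $S_1$ of $\tilde V_{22}$. The exponent of such a system is $\diag(\tilde q\tilde f+S,\,-\tilde f\tilde q-S)$. Equating it to $\Lambda+D$ gives
$$
S=-\tilde f\tilde q-(\alpha+1),\qquad[\tilde q,\tilde f]=(\hbar+1)(I-vw).
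$$
The compatibility condition gives $S_1=\tilde q$. So we obtain a solution at $(\theta+1,\hbar+1)$, joined to the original one by a link of degree one.

\emph{Step 2: $\Delta$ is not identically zero.} We let $\hbar$ vary together with the quadruple. These data form an irreducible variety by (W1). Diagonal pairs $(q,f)$ with distinct particles and $v=(1,\dots,1)^\top$ are limits of its points as $\hbar\to0$. For such a pair, the entries of $a_k,b_k$ are given by the scalar problem. There $\Gamma=b/a=\sum_{j\ge1}\Gamma_jz^{-j}$ satisfies
$$
\Gamma_z=f(z-q)-\alpha-(2z^2+t-2f)\Gamma-2(z+q)\Gamma^2,\qquad
(\log a)_z=2\sum_{j\geq2}(\Gamma_{j+1}+q\Gamma_j)z^{-j}.
$$
Thus $\Gamma_1=f/2$, $\Gamma_3=f(f-t)/4$, and $\deg_f\Gamma_j\leq(j+1)/2$. It follows that $\deg_fa_k=2k$ and $\deg_fb_k=2k-1$. Polynomials of distinct degrees are linearly independent, so $\Delta\neq0$ for generic diagonal entries.

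\emph{Step 3: specialization.} Let $\mathbf x(t)$ be a rational solution and $t_0$ a regular point. By Step 2, we can include its initial data and $\hbar$ in a holomorphic family with parameter $s$ such that $\Delta(t_0)\neq0$ for small $s\neq0$. Step 1 gives solutions $\mathbf y_s(t)$ whose traces are meromorphic in $(s,t)$ near $(0,t_0)$. By Lemma \ref{size}(3), they have no pole along $s=0$. Hence, for $t$ outside a discrete set, $\mathbf y_s(t)$ converges to a solution $\mathbf y(t)\in\CM_n(\hbar+1)$.

For such $t$, choose convergent matrix representatives of $\mathbf y_s(t)$ and scale the links to norm one. A subsequence converges to a nonzero link of degree at most one from $\mathbf x(t)$ to $\mathbf y(t)$. It is invertible by Lemma \ref{link}(2).

The set of pairs $(t,\mathbf y)$ admitting an invertible link of degree at most one from $\mathbf x(t)$ is constructible. By Lemma \ref{link}(1), it has at most one point over each $t$. It is therefore, up to finitely many points, the graph of a rational map. So $\mathbf y(t)$ is rational. Lemma \ref{link}(1) also shows that $\mathbf y$ determines $\mathbf x$.
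\end{proof}

\section{Proof of Theorem \ref{main}}\label{S5}

\subsection{The standard solutions}
Let $n=m(m+1)/2$. For $\theta=0$, the vector field \eqref{MP} is a combination of two generators of $SL_2$ and the generator of $p\mapsto p+cq^3$. By Lemma \ref{stair}, the point $\sqrt\hbar\,z_\delta$ is a constant solution. Its $q$ is nilpotent, because the point is fixed by the torus.

For irrational $\hbar$, Lemma \ref{block} allows us to shift this solution to any given $\theta\in\ZZ$. Some pair of type and degree then occurs for infinitely many $\hbar$. By Lemma \ref{closed} and Proposition \ref{line}, this type is $(\delta,\emptyset,\emptyset)$, and the solution of this type is rational for all $\hbar$. This is the \emph{standard solution}.

Its degree vanishes for $\theta=0$ and is an integer for $\theta=1$, whatever $\hbar$ is. Since also $u_0=-\theta/t+\dots$, formula \eqref{dT} gives
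\begin{equation}\label{ddelta}
d_{(\delta,\emptyset,\emptyset)}=n\theta^2.
\end{equation}
For $n=3$, the constant solution is $q=E_{21}+E_{32}$, $p=\hbar(E_{23}-E_{12})$ in terms of matrix units. By \eqref{back}, the particles at $\theta=1$ are the roots of $\det\bigl((x+q)f+\frac12\bigr)$, which gives \eqref{ex1}.

\subsection{Absence of other solutions}
We first choose $N$. By Gallai's theorem \cite[Chapter 2]{GRS}, there is a number $L_0$ with the following property. Every colouring of $\{0,\dots,L_0\}^2$ by the finitely many types contains a translate of some grid $\{0,k,2k\}^2$, $k\geq1$, of one colour.

Suppose that $d_T$ takes integer values on such a grid with corner $(\theta_1,\hbar_1)$. Taking first and second differences in \eqref{dT}, we see that the linear forms
\begin{equation}\label{forms}
2k^2\,\partial_\theta K_T,\qquad 2k^2\,\partial_\hbar K_T
\end{equation}
have integer coefficients and integer values at $(\theta_1,\hbar_1)$. Choose an integer $M\geq4n^2$ bounding the coefficients of \eqref{forms} for all $T$ and all $k\leq L_0$. Put $N=(2M^2)!$.

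Now suppose that a nonstandard rational solution exists at $(\theta_0,\hbar_0)$, where $N\hbar_0\notin\ZZ$. Let $\mathcal L=(\theta_0,\hbar_0)+\ZZ^2$. A \emph{relation} is a nonzero linear form in $(\theta,\hbar)$, with integer coefficients of modulus at most $M$, that takes integer values on $\mathcal L$. Since $N\hbar_0\notin\ZZ$, every relation involves $\theta$, and any two relations are proportional. Fix a form
$$
\ell=A\theta+B\hbar,\qquad A,B\in\ZZ,\quad A>0,
$$
to which all relations are proportional. Using the reflection, we may assume that $\operatorname{Re}\ell(\theta_0,\hbar_0)\geq0$.

Call a point of $\mathcal L$ \emph{occupied} if it carries a nonstandard rational solution. Each point carries finitely many rational solutions, and the standard one exists either at all points of $\mathcal L$ or at none. Hence each of the injective shifts by $(\pm1,0)$ and $(1,1)$ takes occupied points to occupied points, wherever it is defined on all rational solutions.

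On $\mathcal L$ we have $n\hbar\notin\ZZ$, so these shifts can fail only on the finitely many lines listed in Section \ref{S4}. If such a line meets $\mathcal L$, then twice its linear part is a relation, and the line is a level set of $\ell$. In particular, the shift by $(1,0)$ can fail only where $\ell=-A/2$. Thus all points $(\theta_0+k,\hbar_0)$ with $k\geq0$ are occupied.

Choose $C>0$ so that no shift fails at points of $\mathcal L$ with $\operatorname{Re}\ell\geq C$. Every point $(\theta_0+k,\hbar_0+l)$ with $l\geq0$ and $\operatorname{Re}\ell\geq C$ is then occupied. Indeed, we reach it by moving far to the right, making $l$ diagonal steps, and moving back to the left.

Colour each point of this region by the type of one of its nonstandard solutions. Take a square of side $L_0$ in the region, together with its translates by positive multiples of $e=(-B,A)$. Infinitely many of these squares contain a grid of the same colour $T$ in the same relative position. By Proposition \ref{poles}, $d_T$ is an integer on these grids. So each form \eqref{forms} is zero or a relation, and in both cases it vanishes at $e$. Therefore $d_T$ is constant in the direction $e$.

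The corners of the grids are thus infinitely many points of a line $\theta=\theta_*+r\hbar$ at which the solution of type $T$ is rational and has the same degree. By Proposition \ref{line}, these solutions are standard. This contradicts the choice of the colours and proves part (2).

\subsection{Separation of the particles}
It remains to prove the last assertion of part (1). By reflection, let $\theta$ be a positive integer. The discriminant of $\det(x-q)$ is a series with coefficients polynomial in $\sqrt\hbar$. So it suffices to show that it is nonzero for small irrational $\hbar$.

For such $\hbar$, part (2) shows that the standard solution is obtained from $\sqrt\hbar\,z_\delta$ by applying \eqref{back} $\theta$ times. The same steps take the scalar solution $0$ to $u_0$, and they are regular there for generic $t$. Hence the resulting $q$ and $p$ are convergent noncommutative power series in the initial pair. Let $(\hat q,\hat p)$ be their linear parts. The passage to $(\hat q,\hat p)$ lies in $SL_2$, since the commutator is preserved. We can write
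$$
q=u_0+\hat q+c(t)\hat p^2+\dots,
$$
where the omitted terms are quadratic and contain $\hat q$, or have degree at least three.

Let $(X,Y)$ represent $z_\delta$. By $SL_2$-invariance, $(\hat q,\hat p)$ is conjugate to $(\hbar^{2/3}X,\hbar^{1/3}Y)$. So, after conjugation,
$$
\hbar^{-2/3}(q-u_0)\to X+c(t)Y^2,\qquad\hbar\to0.
$$
By (W2), the characteristic polynomial of the limit is a multiple of $s_\delta(-x,0,c/3,0,\dots)$. For $c\neq0$ this is a rescaled Yablonskii-Vorob'ev polynomial \cite{KO}, and its roots are simple \cite{FOU}.

Suppose that $c\equiv0$. For commuting arguments, the quadratic part of $q$ is then $y_2=a\hat q^2+b\hat q\hat p$, with rational $a(t),b(t)$. Put $\Omega=6u_0^2+t$. The equation with $\theta=0$ has no quadratic terms, so
$$
(\partial_t+\hat p\,\partial_{\hat q}+\Omega\hat q\,\partial_{\hat p})^2y_2=\Omega y_2+6u_0\hat q^2.
$$
The coefficients of $\hat p^2$ and $\hat q\hat p$ give $a=-b'$ and $b''=\Omega b$. Comparing degrees at infinity gives $b=0$. Hence $y_2=0$ and $u_0=0$, which is false for $\theta\neq0$. This completes the proof of Theorem \ref{main}.

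\section{The three-particle system}\label{S6}

We now prove Theorem \ref{three}. For $\theta\in\ZZ$ there is the standard solution, so let $\theta\notin\ZZ$.

\subsection{Possible types}
For a rational solution, $\Tr q$ has no term $t^{1/2}$. Hence $n_+=n_-$.

Suppose that $n_0=3$. For $\lambda=(3)$ and $\lambda=(1,1,1)$, the equilibrium value of $Q_0$ has spectrum $\{0,\pm c\}$ with $c\neq0$, by (W3). Then $\Tr q^2$ has a term $t^{-1/2}$, which is impossible. For $\lambda=(2,1)$, formulas \eqref{trq} and \eqref{ddelta} give $3\theta\in\ZZ$ and $3\theta^2\in\ZZ$, which force $\theta\in\ZZ$. So the only possible type is
$$
T_*=((1),(1),(1)).
$$

\subsection{The expansion of type \texorpdfstring{$T_*$}{T*}}
The polynomial $F=2x^3+tx+\theta$ satisfies $F_t=F_{xx}/12$. Its roots therefore obey $x_k'=-\frac16\sum_{j\neq k}(x_k-x_j)^{-1}$. Differentiating once more, we get $x_k''=-\frac1{18}\sum_{j\neq k}(x_k-x_j)^{-3}$. Thus the roots of \eqref{ex2} form the solution of type $T_*$ for $\hbar=\pm\frac16$, and for them $\Tr q^2=-t$.

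For general parameters, introduce $\varepsilon$ as in Proposition \ref{formal}. The particles are series in $t^{1/2-3j/2}$, permuted by $t^{1/2}\mapsto-t^{1/2}$, with coefficients polynomial in $\theta,\hbar^2,\varepsilon^2$. Hence
\begin{equation}\label{hk}
\Tr q^2=-t+\sum_{k\geq0}\eta_kt^{-2-3k},
\end{equation}
where $\eta_k$ is homogeneous of degree $2k+2$ in $\theta,\hbar,\varepsilon$. It vanishes for $\hbar=\pm\varepsilon/6$, so it is divisible by $\hbar^2-\varepsilon^2/36$.

For $\varepsilon=0$ the particles form a critical point of the potential energy. The term of order $\hbar^2$ in $H$ is then the interaction evaluated at the roots of \eqref{ex2}:
$$
-\hbar^2\sum_{j<k}\frac1{(x_j-x_k)^2}=\frac{9\hbar^2}2\,\frac{t^2}{t^3+\frac{27}2\theta^2}.
$$
Using $\Tr q^2=-2H'$ and returning to $\varepsilon=1$, we find
\begin{equation}\label{top}
d=\eta_0=9\hbar^2-\tfrac14,\qquad\eta_k=(3k+1)\,d\,\bigl(-\tfrac{27}2\theta^2\bigr)^k+\text{lower powers of }\theta.
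\end{equation}
If the solution is rational, then $(6\hbar)^2=4d+1$ is an odd integer, and $\hbar\in\mathbb Q$ by Theorem \ref{main}. So $6\hbar$ is an odd integer. This leaves the cases $\hbar\in\pm\frac16+\ZZ$ and $\hbar\in\frac12+\ZZ$.

\subsection{The case \texorpdfstring{$\hbar\in\pm\frac16+\ZZ$}{of denominator six}}
Changing the sign of $\hbar$ if necessary, write $\hbar=\pm\frac16+l$ with $l\geq0$. For irrational $\theta$ and such values of $\hbar$, no relation \eqref{wall} holds, and $3\hbar\notin\ZZ$. Applying Proposition \ref{shift} to \eqref{ex2} $l$ times gives a rational solution for every irrational $\theta$. It has type $T_*$, and its degree does not depend on $\theta$. By Lemma \ref{closed}, it is rational for all $\theta$.

\subsection{The case \texorpdfstring{$\hbar\in\frac12+\ZZ$}{of denominator two}}
Suppose that $\hbar=l+\frac12$ and that a rational solution exists for some $\theta\notin\ZZ$. By reflection, assume that $\operatorname{Re}\theta\geq0$. For type $T_*$, one eigenvalue of $f$ is asymptotic to $t/2$, so $m\leq2$ in Lemma \ref{block}. Since $\theta+k+\frac12\notin\{0,\pm\hbar\}$ for $k\geq0$, the shift \eqref{back} can be repeated indefinitely. All resulting solutions have type $T_*$. By Lemma \ref{closed}, this type is rational for all $\theta$.

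Let $t_1,\dots,t_d$ be the poles, repeated with their multiplicities. By \eqref{trq2} and \eqref{hk}, they are invariant under rotation by $2\pi/3$. Since $d=9l^2+9l+2$ is not divisible by $3$, one of them is $0$, for every $\theta$.

On the other hand, $\eta_k=(3k+1)\sum_jt_j^{3k}$. By \eqref{top} and Newton's identities, every $t_j^3/\theta^2$ tends to $-\frac{27}2$ as $\theta\to\infty$. This contradiction proves Theorem \ref{three}.

\appendix
\section{Growth of the coefficients}\label{SA}

If a formal solution converges, the Painlev\'e property continues its traces to meromorphic functions on $\CC$ with power growth at infinity. So they are rational. The converse is clear. It remains to show that a simple solution violating \eqref{lower} converges. We use the standard method of truncation at the least term.

Use the coordinates
$$
\xi=\bigl(t^{1/4}(x_k-c_{k,0}t^{1/2}),\ t^{-1/4}(x_k-c_{k,0}t^{1/2})'\bigr)_{k=1}^n
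$$
and the variable $\zeta=t^{3/2}=s^{-2}$. Since the solution is simple, \eqref{CP} takes the form $d\xi/d\zeta=G(\xi,s)$, with $G$ holomorphic near $(\xi_0,0)$. Its linearization is conjugate to $\frac23L$. If \eqref{lower} fails, Stirling's formula gives
$$
|\xi_j|\leq C\left(\frac j{2\ee b}\right)^{j/2},\qquad j\ge1,
$$
for some $b>\frac23h_T$. Choose $\frac23h_T<a<b'<b$. In a suitable norm and neighbourhood, $G$ is Lipschitz in $\xi$ with constant $a$.

Put $S_J=\sum_{j\leq J}\xi_js^j$, $r_J=(2b/J)^{1/2}$ and $\kappa=b'/2b<\frac12$. In the disc $|s|\leq\ee^\kappa r_J$ we have
$$
|\xi_js^j|\leq C(\ee^{2\kappa-1}j/J)^{j/2}.
$$
Hence $S_J\to\xi_0$ uniformly on these discs, and the residual $dS_J/d\zeta-G(S_J,s)$ is bounded there, uniformly for large $J$. The residual vanishes to order greater than $J$ at $s=0$. By the Schwarz lemma, it is $O(\ee^{-\kappa J})$ for $|s|\leq r_J$.

Define $S=S_J$ for $J\leq2b|\zeta|<J+1$. Both the residual and the jumps of $S$ are $O(\ee^{-b'|\zeta|})$. On any ray, solve the equation inwards with initial value $S$ at a distant point, and let that point tend to infinity. Since $b'>a$, Gronwall's inequality gives a true solution $\xi=S+O(\ee^{-b'|\zeta|})$. It is defined for $|\zeta|\geq\zeta_0$, and all constants are independent of the ray.

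Continue this solution along circular arcs through an angle at most $\phi$, where $b'-a\phi>a$. Gronwall's inequality gives $\xi-S=o(\ee^{-a|\zeta|})$ in the resulting sector. It also shows that two solutions tending to $\xi_0$ along a ray coincide if their difference is $o(\ee^{-a|\zeta|})$. The solutions on different rays therefore fit together into one bounded holomorphic function on a punctured disc in the $s$-plane. Its Taylor series is the formal solution, by the uniqueness in Proposition \ref{formal}. This proves Theorem \ref{growth}.

\end{document}
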